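\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{In Which Environments Does BIC = DIC?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a quasilinear social-choice environment with finitely many alternatives and independent private types drawn from finite or compact connected spaces. When each agent's valuation differences have a density on their affine hull, I show that Bayesian and dominant-strategy incentive compatibility are payoff-equivalent if and only if every agent either has a scalar type index or is \textit{insulated} from the other agents. Without densities, I characterize the utility domains on which equivalence holds in all environments, and the answer is the same for each full-support prior. With \(n\) multidimensional agents whose prize valuations have densities, the fraction of a Bayesian mechanism that dominant strategies can always reproduce is exactly \(1/n\).
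\end{abstract}

\section{Introduction}

A mechanism is Bayesian incentive compatible (BIC) if no agent expects to gain from lying, and dominant-strategy incentive compatible (DIC) if no agent gains from lying whatever the others report. With independent scalar types and linear utilities, the two notions deliver the same interim utilities and the same expected surplus \citep{gershkov2013}. \citet{whitmeyer2026} proves a converse. If a finite utility domain has \textit{incentive rank} at least two, so that one scalar index cannot describe how tastes vary with type, then equivalence fails in some environment under some prior. Both are constructed in his proof. A designer, however, faces a particular environment and a particular prior. Does equivalence hold there?

My main result, Theorem~\ref{thm:environment}, answers this question for every environment with finitely many alternatives, provided that the prior is \textit{diffuse}: each agent's valuation differences have a density on their affine hull. Equivalence holds if and only if each agent whose valuations have rank at least two is \textit{insulated}, meaning that the highest and the lowest attainable surplus are both additively separable between her valuations and everyone else's. Which diffuse prior the designer holds is immaterial. The same condition decides whether equivalence holds, under all priors, on all finite subsets of the type spaces.

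Theorem~\ref{thm:prior} drops diffuseness and lets the environment vary, but keeps the prior fixed. Agents may have different domains, with type spaces that are finite or compact and connected. If one agent has rank at least two and another has rank at least one, then equivalence fails in some environment under \textit{each} independent full-support prior. It fails even if surplus is ignored and only interim utilities must be matched. This contains Whitmeyer's characterization.

Theorem~\ref{thm:dilution} measures the failure. Dilute a BIC mechanism by running it with probability \(\alpha\) and choosing a fixed lottery otherwise. With \(n\) agents, dominant strategies can reproduce a dilution with \(\alpha=1/n\) by consulting one agent chosen at random. If all agents have rank at least two and the prior is diffuse on their domains, no larger \(\alpha\) can be guaranteed, even with three alternatives. A second dimension of private information thus lowers the guarantee from one to \(1/n\), and further dimensions do not lower it again.

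The negative results have a common source. An interim indifference under a DIC mechanism must be an \textit{ex post} indifference almost surely. When types are multidimensional, such indifferences dictate the \textit{direction} in which an agent's report moves the outcome, for almost every report of the others. BIC dictates only the average direction.

\section{Environments and robustifiability}

There is a finite set \(I\) of agents. Agent \(i\) has a \textit{utility domain} \((T_i,X_i,u_i)\). The set of prizes \(X_i\) is finite, the type space \(T_i\) is a compact metric space that is finite or connected, and \(u_i\colon T_i\times X_i\to\R\) is continuous. Functions of prizes or alternatives are extended linearly to lotteries and signed measures. A \textit{prior} is always a product \(\pi\) of full-support Borel probability measures on the spaces \(T_i\).

An \textit{environment} is a finite set \(\A\) of alternatives together with lotteries \(\lambda_i(a)\in\Delta(X_i)\). Agent \(i\)'s payoff is \(v_i(t_i,a)\coloneqq u_i(t_i,\lambda_i(a))\) less her payment. Any continuous valuations can arise, since one may take \(X_i=\A\).

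A mechanism is a Borel allocation rule \(q\colon\prod_iT_i\to\Delta(\A)\) and Borel payments \(p_i\), with \(p_i(t_i,\cdot)\) integrable for every \(t_i\). It is BIC if the truth maximizes every type's expected payoff against truthful opponents, and DIC if the truth maximizes every type's payoff against every \(t_{-i}\). \textit{Payoff-equivalent} mechanisms agree on the truthful interim utility of each type of each agent and on expected gross surplus, \(\E\sum_iv_i(t_i,q(t))\).

\begin{definition}
An environment is \textit{robustifiable} under a prior if each BIC mechanism is payoff-equivalent to some DIC mechanism.
\end{definition}

\section{Incentive rank and insulation}

Let \(\mathcal F_i\) be the space of functions on \(T_i\) spanned by the constants and the differences \(u_i(\cdot,x)-u_i(\cdot,x')\). I call its elements \textit{indices}. The number \(r_i\coloneqq\dim\mathcal F_i-1\) is the \textit{incentive rank} of the domain; for finite \(T_i\), it is the rank defined by \citet{whitmeyer2026}.

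A given environment may use only some of these indices. Let \(1,\theta_{i1},\dots,\theta_{id_i}\) be a basis of the span of the constants and the differences \(v_i(\cdot,a)-v_i(\cdot,a')\). Then \(d_i\leq r_i\), and
\begin{equation}\label{eq:rep}
v_i(t_i,a)=\theta_i(t_i)\cdot y_i(a)+c_i(a)+m_i(t_i),
\end{equation}
where both \(\Theta_i\coloneqq\theta_i(T_i)\) and \(y_i(\A)\) affinely span \(\R^{d_i}\). The set \(\Theta_i\) is the support of the law of \(\theta_i\). Write \(y\coloneqq(y_i)_{i\in I}\) and \(c\coloneqq\sum_ic_i\).

The prior is \textit{diffuse in the environment} if \(\theta_i\) has a Lebesgue density whenever \(d_i\geq1\). It is \textit{diffuse on the domains} if the same holds with a basis of \(\mathcal F_i\) in place of \(1,\theta_{i1},\dots,\theta_{id_i}\). The supports need not be convex, and the densities need not be continuous.

For \(\sigma\in\{-1,1\}\) and \(\varphi=(\varphi_i)_{i\in I}\in\prod_i\R^{d_i}\), let
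\[
H_\sigma(\varphi)\coloneqq\max_{a\in\A}\,\{\varphi\cdot y(a)+\sigma c(a)\}.
\]
Apart from the terms \(m_i\), the numbers \(H_1(\varphi)\) and \(-H_{-1}(-\varphi)\) are the highest and lowest surplus at the index profile \(\varphi\), which is allowed to lie outside \(\prod_i\Theta_i\).

\begin{definition}
Agent \(i\) is \textit{insulated} if each of \(H_1\) and \(H_{-1}\) is the sum of a function of \(\varphi_i\) and a function of \(\varphi_{-i}\).
\end{definition}
Changing the bases reparameterizes each \(\varphi_i\) affinely, so insulation is a property of the valuations alone.

\begin{theorem}\label{thm:environment}
Fix an environment and a prior \(\pi\) that is diffuse in it. The following are equivalent:
\begin{enumerate}[nosep,label=(\roman*)]
\item The environment is robustifiable under \(\pi\).
\item Every agent with \(d_i\geq2\) is insulated.
\item Every restriction of the environment to nonempty finite sets of types is robustifiable under every prior on those sets.
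\end{enumerate}
Statement (ii) implies (i) and (iii) without diffuseness.
\end{theorem}

For the next two results, I group agents into \textit{blocs}. Each agent with \(r_i\geq2\) is a bloc by herself. The agents with \(r_i=1\), if there are any, together form one more bloc. Let \(\beta\) be the number of blocs.

\begin{theorem}\label{thm:prior}
Fix the domains and any prior \(\pi\). Every environment is robustifiable under \(\pi\) if and only if \(\beta\leq1\). If \(\beta\geq2\), some environment with three alternatives has a deterministic BIC mechanism whose interim utilities are not those of any DIC mechanism, randomized or not. If two agents share a finite domain of rank at least two, the sum of their lotteries in this environment can be made the same for all three alternatives.
\end{theorem}

When two or more agents all share one domain, \(\beta\leq1\) says that its rank is at most one. Hence Theorem~\ref{thm:prior} yields the characterization in \citet[Theorem 3.2]{whitmeyer2026}, including its balanced lotteries.

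An \textit{\(\alpha\)-dilution} of a mechanism runs that mechanism with probability \(\alpha\). Otherwise it implements some fixed lottery over alternatives and charges nothing. Dilution preserves BIC.

\begin{theorem}\label{thm:dilution}
Suppose that \(\beta\geq1\).
\begin{enumerate}[nosep,label=(\roman*)]
\item In every environment and under every prior, each BIC mechanism has a \(1/\beta\)-dilution that is payoff-equivalent to a DIC mechanism.
\item Fix a prior that is diffuse on the domains, and let \(1/\beta<\alpha\leq1\). Some environment with three alternatives has a BIC mechanism none of whose \(\alpha\)-dilutions has the interim utilities of a DIC mechanism.
\item Suppose that \(n\) agents share the finite domain with types \(\{0,\dots,4\}\times\{0,1,2\}\) and three prizes, which type \((j,j')\) values at \(0\), \(j\), and \(j'\). For each \(\alpha\in(1/n,1]\), the conclusion of (ii) holds under some prior.
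\end{enumerate}
\end{theorem}

Insulation is demanding, as the following consequence of Theorem~\ref{thm:environment} shows.

\begin{corollary}
Suppose that the prior is diffuse in the environment, and that \(d_i\geq2\) and \(d_j\geq1\) for some \(i\neq j\). If the environment is robustifiable, then
\[
\conv y(\A)=\conv y_i(\A)\times\conv y_{-i}(\A).
\]
In particular, it is not robustifiable if \(|\A|\leq5\), or if the vectors \(y_i(a)\), \(a\in\A\), are distinct.
\end{corollary}
\begin{proof}
Agent \(i\) is insulated. The support function of \(\conv y(\A)\), which is \(\lim_{K\to\infty}H_1(K\varphi)/K\), is therefore additively separable. This gives the product formula. The factors have at least three and at least two vertices, and every pair of vertices belongs to \(y(\A)\).
\end{proof}

The bound five is sharp: take \(\A=\{0,1,2\}\times\{0,1\}\) and let each of two agents care about one coordinate. A variant shows that diffuseness cannot be removed from Theorem~\ref{thm:environment}.

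\begin{example}\label{ex:finite}
Let \(\A=(\{0,1,2\}\times\{0,1\})\cup\{*\}\), \(d_1=2\), and \(\Theta_2=\{-1,1\}\). At \((j,j')\), let \(y_1\) be \((0,0)\), \((1,0)\), or \((0,1)\) according to \(j\), and let \(y_2=j'\) and \(c=0\). At \(*\), let \(y_1=(1/3,1/3)\), \(y_2=1/2\), and \(c=1/4\). On \(\{(0,0),(-1,-1)\}\times\{0,-1\}\), the function \(H_1\) equals \(1/4\) at the origin and zero elsewhere, so agent \(1\) is not insulated.

Yet the environment is robustifiable. Given a BIC mechanism, let \(Y_i(t_i)\) be the interim mean of \(y_i\), and let \(s(t_2)\) be the interim probability of \(*\). Since \(s/2\leq Y_2\leq1-s/2\), there is a rule that avoids \(*\) and has \(y_1=Y_1(t_1)\) and \(y_2=Y_2(t_2)+\theta_2s(t_2)/4\). Choose payments so that each type's \textit{ex post} utility is her original interim utility. By \eqref{eq:dic}--\eqref{eq:surplus} below, the result is DIC and payoff-equivalent.
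\end{example}

In the proofs I describe mechanisms by utilities rather than payments, as in \citet{rochet1987}. Let \(w_i(t)\) be agent \(i\)'s truthful \textit{ex post} utility minus \(m_i(t_i)\). Given \(q\), choosing \(w\) is the same as choosing \(p\). Set
\[
U_i(t_i)\coloneqq\E_{t_{-i}}w_i(t_i,t_{-i})\qquad\text{and}\qquad Y_i(t_i)\coloneqq\E_{t_{-i}}y_i(q(t_i,t_{-i})).
\]
DIC and BIC say, respectively, that for all values of the arguments,
\begin{align}
w_i(t_i',t_{-i})&\geq w_i(t_i,t_{-i})+(\theta_i(t_i')-\theta_i(t_i))\cdot y_i(q(t_i,t_{-i})),\label{eq:dic}\\
U_i(t_i')&\geq U_i(t_i)+(\theta_i(t_i')-\theta_i(t_i))\cdot Y_i(t_i).\label{eq:bic}
\end{align}
Under BIC, therefore, \(U_i\) is a Lipschitz function of \(\theta_i\), and I write it as such when convenient. The same holds for \(w_i(\cdot,t_{-i})\) under DIC. Up to a constant, expected gross surplus is
\begin{equation}\label{eq:surplus}
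\sum_i\E[\theta_i\cdot Y_i]+\E\,c(q).
\end{equation}
These formulas hold for any representation of the form \eqref{eq:rep}, with or without the spanning properties.

\section{Sufficiency}

I give each insulated agent her interim menu and treat the scalar agents with the theorem of \citet{gershkov2013}. The work lies in doing both at once while matching surplus. I use the following allocation result, which they prove on the way to their Theorems 1 and 2. (They take \(y_i\geq0\), which can be arranged by adding a constant.)

\begin{lemma}[\citealp{gershkov2013}]\label{lem:ggkms}
Let \(N\) be finite, let \(\theta_i\), \(i\in N\), be independent real random variables with compact supports \(\Theta_i\), and let \(y_i\colon\A\to\R\). Suppose that the allocation rule \(\tilde q\colon\prod_{i\in N}\Theta_i\to\Delta(\A)\) makes each interim mean \(\E_{\theta_{-i}}y_i(\tilde q(\theta_i,\theta_{-i}))\) nondecreasing in \(\theta_i\). Then some allocation rule \(q^\star\) has almost surely the same interim means, satisfies \(\E q^\star=\E\tilde q\), and makes \(y_i(q^\star(\theta_i,\theta_{-i}))\) nondecreasing in \(\theta_i\) for every \(i\) and \(\theta_{-i}\).
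\end{lemma}

Fix a BIC mechanism \((q,w)\) and a set \(N\) of agents with \(d_i\leq1\), reading \(\theta_i=y_i=0\) if \(d_i=0\). For \(i\in N\), choose conditional laws of \(t_i\) given \(\theta_i\) that are carried by the corresponding fiber at every point of \(\Theta_i\). Use them to define \(\bar q(\theta_N)\coloneqq\E[q\mid\theta_N]\) and \(\bar Y_i(\theta_i)\coloneqq\E[Y_i\mid\theta_i]\).

\begin{lemma}\label{lem:scalar}
Let \(\tilde q(\theta_N)\) be a rule with \(y_i(\tilde q)=y_i(\bar q)\) for all \(i\in N\). There are functions \(q^\star\) and \((w_i^\star)_{i\in N}\) of \(\theta_N\) with \(\E q^\star=\E\tilde q\) such that, for each \(i\in N\), inequality \eqref{eq:dic} holds, the interim mean of \(w_i^\star\) is \(U_i\), and the interim mean of \(y_i(q^\star)\) is almost surely \(\bar Y_i\).
\end{lemma}
\begin{proof}
Averaging \eqref{eq:bic} over a fiber shows that \(\bar Y_i(\theta_i)\) is a subgradient of \(U_i\) at each \(\theta_i\in\Theta_i\). Thus \(\bar Y_i\) is nondecreasing, and Lemma~\ref{lem:ggkms} supplies \(q^\star\). Set \(w_i^\star=U_i\) at \(\theta_i=\min\Theta_i\). The set \(\Theta_i\) is an interval or is finite.

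If it is an interval, extend \(w_i^\star\) by integrating \(y_i(q^\star)\) in \(\theta_i\). The interim mean of \(y_i(q^\star)\) and \(\bar Y_i\) are nondecreasing and agree on a dense set, so they agree outside a countable set. By Fubini's theorem, \(w_i^\star\) has interim mean \(U_i\).

If it is finite, the slope of \(U_i\) between two adjacent points is a weighted average of the values of \(\bar Y_i\) at those points. Let the slope of \(w_i^\star(\cdot,\theta_{-i})\) be the same weighted average of the values of \(y_i(q^\star(\cdot,\theta_{-i}))\). Again the interim mean is \(U_i\). In both cases, monotonicity of \(y_i(q^\star)\) gives \eqref{eq:dic}.
\end{proof}

\begin{proposition}\label{prop:sufficiency}
If every agent with \(d_i\geq2\) is insulated, then the environment and its restrictions to finite sets of types are robustifiable under every prior.
\end{proposition}
\begin{proof}
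The argument does not use the spanning properties, so it covers the restrictions as well. Fix a BIC mechanism \((q,w)\). Let \(N\coloneqq\{i:d_i\leq1\}\) and \(J\coloneqq I\setminus N\), and fix \(\sigma\in\{-1,1\}\). For \(B\subseteq I\), define
\[
C_B(z_B)\coloneqq\max\{\sigma c(\ell):\ell\in\Delta(\A),\ y_B(\ell)=z_B\},
\]
with value \(-\infty\) if no lottery is feasible. Each \(C_B\) is concave. By linear programming duality, \(C_B(z_B)=\inf_{\varphi_B}\{H_\sigma(\varphi_B,0)-\varphi_B\cdot z_B\}\). Applying insulation to the members of \(J\) in turn gives
\[
H_\sigma(\varphi)=H_\sigma(\varphi_N,0)+\sum_{j\in J}H_\sigma(\varphi_j,0)-|J|H_\sigma(0).
\]
Therefore,
\begin{equation}\label{eq:split}
C_I(z)=C_N(z_N)+\sum_{j\in J}C_j(z_j)-|J|H_\sigma(0).
\end{equation}
In particular, \(z\) is feasible whenever \(z_N\) and the vectors \(z_j\) are separately feasible. Below I select solutions of least Euclidean norm, which makes the selections Borel.

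Let \(\tilde q(\theta_N)\) attain \(C_N(y_N(\bar q(\theta_N)))\), and obtain \((q^\star,w^\star)\) from Lemma~\ref{lem:scalar}. Let \(q^\sigma(t)\) attain \(C_I(z)\) at
\[
z_N=y_N(q^\star(\theta_N))\qquad\text{and}\qquad z_j=Y_j(t_j)\quad(j\in J).
\]
Give \(i\in N\) the \textit{ex post} utility \(w_i^\star\), and give \(j\in J\) the \textit{ex post} utility \(U_j(t_j)\). For \(j\in J\), inequality \eqref{eq:dic} is then the original inequality \eqref{eq:bic}. So this mechanism is DIC, and it preserves every \(U_i\) and every \(\E[\theta_i\cdot Y_i]\).

By Jensen's inequality, \(\E C_j(Y_j)\geq\E C_j(y_j(q))\) for \(j\in J\), and
\[
\E C_N(y_N(q^\star))\geq\sigma\E c(q^\star)=\sigma\E c(\tilde q)=\E C_N(y_N(\bar q))\geq\E C_N(y_N(q)).
\]
Together with \eqref{eq:split}, these yield \(\sigma\E c(q^\sigma)\geq\E C_I(y(q))\geq\sigma\E c(q)\). Hence \(\E c(q)\) lies between the values obtained for \(\sigma=-1\) and \(\sigma=1\). A mixture of the two mechanisms with constant weights matches it. That mixture is DIC and, by \eqref{eq:surplus}, payoff-equivalent to \((q,w)\).
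\end{proof}

\section{Necessity}

\subsection{What interim utilities reveal}

Say that \(t_i\) is \textit{surrounded} in a closed set \(S\subseteq\Theta_i\) if \(\theta_i(t_i)\) belongs to \(S\) and to the interior of \(\conv S\).

\begin{lemma}\label{lem:pin}
Suppose that a BIC mechanism has \(U_i(\theta)=g\cdot\theta+\text{constant}\) on \(S\), and that \(t_i\) is surrounded in \(S\). Then \(Y_i(t_i)=g\). If the mechanism is DIC and \(\theta',\theta''\in S\), then for almost every \(t_{-i}\),
\begin{equation}\label{eq:pin}
(\theta''-\theta')\cdot y_i(q(t_i,t_{-i}))=w_i(\theta'',t_{-i})-w_i(\theta',t_{-i}).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:bic}, \((\theta-\theta_i(t_i))\cdot(g-Y_i(t_i))\geq0\) on \(S\), hence on \(\conv S\), which contains a ball around \(\theta_i(t_i)\). So \(Y_i(t_i)=g\). Thus \eqref{eq:bic} is an equality whenever \(\theta_i(t_i')\in S\). It is the expectation of \eqref{eq:dic}, which must then be an equality almost surely. Subtract the equalities for \(\theta''\) and \(\theta'\).
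\end{proof}

The right side of \eqref{eq:pin} does not involve \(t_i\). I apply it with \(\theta'\) and \(\theta''\) on the common boundary of two affine pieces of \(U_i\). Diffuseness supplies such points.

\begin{lemma}\label{lem:cut}
Suppose that \(\theta_i\) has a density on \(\R^d\). For each closed \(S\subseteq\Theta_i\), almost every type with \(\theta_i\in S\) is surrounded in \(S\). If \(d\geq2\), then for every \(e\in\R^d\setminus\{0\}\) and \(\delta\in(0,1)\), there is \(b\) such that \(0<\Pr(e\cdot\theta_i>b)<\delta\) and \(\Theta_i\) contains \(d\) affinely independent points of the hyperplane \(e\cdot\theta=b\).
\end{lemma}
\begin{proof}
The first claim holds because the boundary of a convex set is Lebesgue-null. For the second, Fubini's theorem shows that the slice \(\Theta_i\cap\{e\cdot\theta=b\}\) has positive \((d-1)\)-dimensional measure for almost every \(b\) under the law of \(e\cdot\theta_i\). That law is atomless, so the thresholds whose upper tail has probability in \((0,\delta)\) themselves have probability \(\delta>0\).
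\end{proof}

\subsection{An obstruction in a given environment}\label{sec:given-environment}

Throughout this subsection, suppose that the prior is diffuse in the environment and that statement (i) or statement (iii) of Theorem~\ref{thm:environment} holds. Fix \(\sigma\) and an agent \(i\) with \(d_i\geq2\), and write \(H\) for \(H_\sigma\).

Call \(\varphi\) \textit{generic} if \(\varphi\cdot y(a)+\sigma c(a)\neq\varphi\cdot y(a')+\sigma c(a')\) whenever \(y(a)\neq y(a')\). This excludes finitely many hyperplanes. At a generic point, every maximizing alternative has \(y(a)=\nabla H(\varphi)\). I first show that no other agent can alter the direction in which a change in \(\varphi_i\) moves \(y_i\).

\begin{lemma}\label{lem:parallel}
Let \(j\neq i\) have \(d_j\geq1\). Suppose that the four points \(\varphi^{\mu\nu}=(\varphi_i^\mu,\varphi_j^\nu,\varphi_{-ij})\), \(\mu,\nu\in\{0,1\}\), are generic. Then the vectors
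\[
D^\nu\coloneqq\nabla_iH(\varphi^{1\nu})-\nabla_iH(\varphi^{0\nu}),\qquad\nu\in\{0,1\},
\]
are linearly dependent.
\end{lemma}
\begin{proof}
Suppose not. Put \(e\coloneqq(D^0+D^1)/2\neq0\), and let \(\Pi\) be the orthogonal projection onto \(e^\perp\). Then \(\Pi D^0\neq0\).

\textit{A BIC mechanism.} Take \(b\) from Lemma~\ref{lem:cut}, and let \(\mu(t_i)\) be the indicator of \(e\cdot\theta_i>b\). Write
\[
\E\big[\nabla_jH(\varphi^{\mu(t_i),1})-\nabla_jH(\varphi^{\mu(t_i),0})\big]=Le',
\]
where \(L\geq0\) and \(e'\) is a unit vector. Let \(b'\) be a median of \(e'\cdot\theta_j\), and let \(\nu(t_j)\) be the indicator of \(e'\cdot\theta_j>b'\), so that \(\Pr(\nu=1)=1/2\). Set \(\Phi(t)\coloneqq\varphi^{\mu(t_i),\nu(t_j)}\), and let \(q(t)\) be the first alternative, in a fixed ordering, that attains \(H(\Phi(t))\).

Then \(Y_i=g_i+\mu e\), \(Y_j=g_j+\nu Le'\), and \(Y_k=g_k\) for every other \(k\), where the vectors \(g\) are constant. Choose payments that produce
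\[
U_i=g_i\cdot\theta_i+(e\cdot\theta_i-b)^+,\qquad
U_j=g_j\cdot\theta_j+L(e'\cdot\theta_j-b')^+,\qquad
U_k=g_k\cdot\theta_k.
\]
Inequality \eqref{eq:bic} holds. The two hyperplanes cut each of \(\Theta_i\) and \(\Theta_j\) into two closed \textit{cells}; every other \(\Theta_k\) is a single cell. Interim utility is affine on each cell.

Consider a payoff-equivalent DIC mechanism, with rule \(q'\) and interim means \(Y'\). Each \(\Phi_k\) depends only on \(t_k\). So equality of the surpluses \eqref{eq:surplus} implies
\begin{equation}\label{eq:gap}
\E\big[H(\Phi)-\Phi\cdot y(q')-\sigma c(q')\big]=\sum_{k\in I}\E\big[(\Phi_k-\sigma\theta_k)\cdot(Y_k-Y_k')\big].
\end{equation}
The integrand on the left is nonnegative. By genericity, it vanishes only if \(y(q')=\nabla H(\Phi)\).

\textit{Suppose that (i) holds.} Then such a mechanism exists under \(\pi\). By Lemmas~\ref{lem:pin} and~\ref{lem:cut}, \(Y_k'=Y_k\) almost surely for every \(k\). Hence \eqref{eq:gap} gives \(y(q')=\nabla H(\Phi)\) almost surely. Now apply \eqref{eq:pin} to \(d_i\) affinely independent points of \(\Theta_i\) on the hyperplane \(e\cdot\theta=b\). These lie in both of agent \(i\)'s cells, and their differences span \(e^\perp\). So \(\Pi y_i(q')\) is almost surely a function of \(t_{-i}\) alone. Comparing \(\mu=0\) with \(\mu=1\) on the event \(\nu=0\) gives \(\Pi D^0=0\), a contradiction.

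\textit{Suppose that (iii) holds.} In each cell of each agent, pick one surrounded type and call it \textit{leading}. Leading types do not lie on the cutting hyperplanes. Form finite type sets containing the leading types, enough further types to keep them surrounded in their cells, and \(d_i\) types of agent \(i\) whose indices affinely span \(e\cdot\theta=b\). On these sets, take a sequence of priors that keep the distributions of \(\mu\) and \(\nu\) unchanged and give the other types probability tending to zero. Under each, the restricted mechanism has the same \(Y\) and \(U\), so it is BIC and has a payoff-equivalent DIC mechanism.

By Lemma~\ref{lem:pin}, \(Y_k'=Y_k\) at the leading types. The right side of \eqref{eq:gap} therefore tends to zero. The four profiles of leading types have probabilities bounded away from zero, so \(y(q')\to\nabla H(\Phi)\) at each of them. By \eqref{eq:pin}, \(\Pi y_i(q')\) is the same at agent \(i\)'s two leading types, for every \(t_{-i}\). In the limit \(\Pi D^0=0\), again a contradiction.
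\end{proof}

A sufficiently large \(\varphi_i\) overrides the other agents. Using such points in Lemma~\ref{lem:parallel} turns the restriction on directions into separability.

\begin{proposition}\label{prop:necessity}
Under the hypotheses of this subsection, agent \(i\) is insulated.
\end{proposition}
\begin{proof}
Let \((\varphi_i,\psi)\) and \((\varphi_i,\psi')\) be generic, where \(\psi\) and \(\psi'\) differ in the coordinates of a single agent. Put \(z\coloneqq\nabla_iH(\varphi_i,\psi)\) and \(z'\coloneqq\nabla_iH(\varphi_i,\psi')\).

Let \(\bar z\) be any vertex of \(\conv y_i(\A)\). For \(\varphi_i'\) in some open set, far along a direction that exposes \(\bar z\), all maximizers at \((\varphi_i',\psi)\) and \((\varphi_i',\psi')\) have \(y_i=\bar z\). I can choose \(\varphi_i'\) in this set so that both points are generic. Indeed, the conditions for pairs with \(y_i(a)=y_i(a')\) do not involve \(\varphi_i'\) and already hold, and the others exclude finitely many hyperplanes. By Lemma~\ref{lem:parallel}, \(\bar z-z\) and \(\bar z-z'\) are linearly dependent. If \(z\neq z'\), this puts every vertex on the line through \(z\) and \(z'\), which is impossible because \(d_i\geq2\). Thus \(z=z'\).

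Changing one agent's coordinates at a time gives \(\nabla_iH(\varphi_i,\psi)=\nabla_iH(\varphi_i,\psi')\) for almost every \((\varphi_i,\psi,\psi')\). For almost every \((\psi,\psi')\), the Lipschitz function \(H(\cdot,\psi)-H(\cdot,\psi')\) then has zero gradient almost everywhere and is constant. By continuity, it is constant for every \((\psi,\psi')\). So \(H_\sigma\) is additively separable between \(\varphi_i\) and \(\varphi_{-i}\), and \(\sigma\) was arbitrary.
\end{proof}

\subsection{An obstruction under a given prior}\label{sec:given-prior}

I now allow any prior and construct the environment. Any indices \(f_{ia}\in\mathcal F_i\) can serve as valuations, by the perturbation device of \citet{whitmeyer2026}. Write \(f_{ia}=u_i(\cdot,\chi_{ia})+\text{constant}\), where \(\chi_{ia}\) is a signed measure of total mass zero. For small \(\kappa>0\), let \(\lambda_i(a)\) be the uniform lottery plus \(\kappa\chi_{ia}\). Then
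\[
v_i(t_i,a)=\kappa f_{ia}(t_i)+c_i(a)+m_i(t_i).
\]
The last two terms do not enter \eqref{eq:dic} or \eqref{eq:bic}, and \(\kappa\) only rescales \(w\). For questions about incentives and interim utilities, I may therefore take \(v_i(\cdot,a)=f_{ia}\). If agents \(1\) and \(2\) share a domain and each \(f_{1a}+f_{2a}\) is constant, the choice \(\chi_{2a}=-\chi_{1a}\) makes \(\lambda_1(a)+\lambda_2(a)\) independent of \(a\).

Without a density there may be no surrounded types. The next lemma provides a substitute.

\begin{lemma}\label{lem:chord}
If \(r_1\geq2\), there are indices \(\xi,\eta\in\mathcal F_1\), types \(t^0,t^1\) at which \((\xi,\eta)\) equals \((0,0)\) and \((0,1)\), and a number \(R>0\) such that:
\begin{enumerate}[nosep,label=(\alph*)]
\item \(-R\xi\leq\eta\leq1+R\xi\) at every type with \(\xi>0\);
\item \(\Pr(\xi>0)>0\);
\item for each neighborhood \(O\) of \((0,1)\), \(\Pr(\xi\leq0,\ (\xi,\eta)\in O)>0\).
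\end{enumerate}
\end{lemma}
\begin{proof}
Take two indices that are linearly independent together with the constant function. Their image \(\Theta\subseteq\R^2\) is compact, is the support of their law, and is not contained in a line. Every affine coordinate on \(\R^2\) defines an index. If \(|\Theta|=3\), choose coordinates in which \(\Theta=\{(0,0),(0,1),(1,0)\}\).

Otherwise, some line through two points \(s^0,s^1\in\Theta\) has points of \(\Theta\) strictly on both sides. To see this, take four points that are not all collinear. If their hull is a quadrilateral, use a diagonal. If it is a triangle, join the fourth point to a vertex with which it shares no edge.

Let \(e\coloneqq s^1-s^0\), and let \(C\) be the closed cone of half-angle \(\omega\in(0,\pi/4)\) around \(e\). Let \(\theta^1\) maximize \(e\cdot\theta\) on \(\Theta\cap(s^1+C)\), and let \(\theta^0\) minimize it on \(\Theta\cap(s^0-C)\). Then
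\[
\Theta\cap(\theta^1+C)=\{\theta^1\},\qquad\Theta\cap(\theta^0-C)=\{\theta^0\},\qquad\theta^1-\theta^0\in e+C\subseteq\operatorname{int}C.
\]
As \(\omega\downarrow0\), both points approach the original line and stay at least \(\|e\|\) apart. Fix \(\omega\) so small that the line through them still has points of \(\Theta\) strictly on both sides.

Choose coordinates with \(\theta^0=(0,0)\) and \(\theta^1=(0,1)\). In these coordinates \(C\) contains \(\{\eta\geq R|\xi|\}\) for some \(R>0\). So (a) and (b) hold, and they continue to hold if \(\xi\) is replaced by \(-\xi\). Because \(\theta^1\) is in the support, (c) holds for at least one of the two signs.
\end{proof}

\begin{proposition}\label{prop:prior}
Suppose that \(r_1\geq2\) and \(r_2\geq1\), and fix any prior. Some environment with three alternatives has a deterministic BIC mechanism whose interim utilities no DIC mechanism delivers. If agents \(1\) and \(2\) share a finite domain, \(\lambda_1(a)+\lambda_2(a)\) can be made independent of \(a\).
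\end{proposition}
\begin{proof}
Let \(\A\coloneqq\{0,+,-\}\). I give agent \(2\) valuations \(f_{2a}\) that all vanish at some type \(t_2^\circ\) and satisfy
\begin{equation}\label{eq:agent2}
f_{2+}>\max\{f_{20},f_{2-}\}\ \text{ on }G,\qquad f_{2+}\leq f_{2-}\ \text{ off }G,
\end{equation}
for a set \(G\subseteq T_2\) with probability \(\gamma\in(0,1)\). To do so, take a nonconstant index and a level strictly between its minimum and maximum. Subtract from the index its largest value not exceeding that level, and call the result \(\zeta\). Then \(f_{2+}=\zeta\), \(f_{20}=f_{2-}=0\), and \(G=\{\zeta>0\}\) work.

Take \(\xi,\eta,t^0,t^1,R\) from Lemma~\ref{lem:chord}, fix \(\varepsilon\in(0,1/R)\), and set
\[
f_{10}\coloneqq\xi,\qquad f_{1+}\coloneqq-(1-\gamma)\varepsilon\eta,\qquad f_{1-}\coloneqq\gamma\varepsilon\eta.
\]
Any other agents have valuation zero. The mechanism selects \(0\) if \(\xi>0\). Otherwise it selects \(+\) if \(t_2\in G\) and \(-\) if not. There are no payments. Agent \(1\) chooses between expected utilities \(\xi\) and \(\gamma f_{1+}+(1-\gamma)f_{1-}=0\), and agent \(2\) picks his favorite of \(+\) and \(-\). So the mechanism is BIC, with \(U_1=\max\{\xi,0\}\) and \(U_2(t_2^\circ)=0\).

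Suppose that a DIC mechanism \((q',w')\) has the same interim utilities. Fix \(t_1\) with \(\xi=\xi(t_1)>0\). By (a), there is \(\hat\eta\in[0,1]\) with \(|\eta(t_1)-\hat\eta|\leq R\xi\). Average the interim constraints of \(t^0\) and \(t^1\) against the report \(t_1\), with weights \(1-\hat\eta\) and \(\hat\eta\). Writing \(Q^a\) for the interim probability of \(a\) after that report, I obtain
\[
\xi\leq\xi Q^0+\varepsilon(\eta(t_1)-\hat\eta)\big(\gamma Q^--(1-\gamma)Q^+\big)\leq\xi Q^0+\varepsilon R\xi(1-Q^0).
\]
Hence \(Q^0=1\). By reporting \(t_1\), each of \(t^0\) and \(t^1\) almost surely gets \(w_1'(t_1,t_{-1})-\xi\), whose mean is \(0=U_1(t^0)=U_1(t^1)\). Both \textit{ex post} constraints must therefore bind almost surely, so
\begin{equation}\label{eq:equal}
w_1'(t^0,t_{-1})=w_1'(t^1,t_{-1})\quad\text{for almost every }t_{-1}.
\end{equation}

Next, let \(t_2\in G\). The interim constraint of \(t_2^\circ\) against the report \(t_2\) says that \(t_2\)'s expected valuation under \(q'\) is at least
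\[
U_2(t_2)=\Pr(\xi>0)f_{20}(t_2)+\Pr(\xi\leq0)f_{2+}(t_2).
\]
I have shown that \(q'\) selects \(0\) almost surely on \(\{\xi>0\}\). By \eqref{eq:agent2}, it must then select \(+\) almost surely on \(\{\xi\leq0,\ t_2\in G\}\).

Consequently, there is a profile \(t_{-1}\) at which \eqref{eq:equal} holds and almost every \(t_1\) with \(\xi(t_1)\leq0\) receives \(+\). For these \(t_1\), DIC requires
\[
w_1'(t^0,t_{-1})\geq w_1'(t_1,t_{-1})+(1-\gamma)\varepsilon\eta(t_1).
\]
By (c), I can let \((\xi,\eta)(t_1)\) tend to \((0,1)\) along such types. Since \(w_1'(\cdot,t_{-1})\) is Lipschitz in \((\xi,\eta)\), the limit is \(w_1'(t^0,t_{-1})\geq w_1'(t^1,t_{-1})+(1-\gamma)\varepsilon\). This contradicts \eqref{eq:equal}.

Finally, suppose that the two agents share a finite domain. Before defining \(f_{1a}\), replace \(\eta\) by \(\eta+K\xi\) and \(R\) by \(R+K\), which preserves (a)--(c) for \(K\geq0\). For large \(K\), a minimizer \(t_2^\circ\) of the new \(\eta\) also minimizes \(\xi\). Take \(G\coloneqq\{\eta>\eta(t_2^\circ)\}\) and \(f_{2a}\coloneqq f_{1a}(t_2^\circ)-f_{1a}\). Then \(f_{2+}>0\geq\max\{f_{20},f_{2-}\}\) on \(G\), and \(f_{2+}=f_{2-}=0\) off \(G\). So \eqref{eq:agent2} holds, the argument above applies, and each \(f_{1a}+f_{2a}\) is constant.
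\end{proof}

\section{Dilution}

\begin{proposition}\label{prop:lower}
Statement (i) of Theorem~\ref{thm:dilution} holds.
\end{proposition}
\begin{proof}
Fix a BIC mechanism \((q,w)\), and let \(\ell\coloneqq\E q\). For each bloc \(B\), there is a DIC mechanism that uses only the reports of \(B\), has \textit{ex ante} lottery \(\ell\), charges the other agents nothing, and preserves \(U_i\) and \(\E[\theta_i\cdot Y_i]\) for \(i\in B\). For a bloc \(\{i\}\), use the rule \(\E_{t_{-i}}q(t_i,t_{-i})\) and the \textit{ex post} utility \(U_i\). For the bloc of rank-one agents, use Lemma~\ref{lem:scalar} with \(\tilde q=\bar q\).

Run each of these mechanisms with probability \(1/\beta\). The result is DIC. With probability \(1-1/\beta\), a member of a bloc is ignored, pays nothing, and faces the interim lottery \(\ell\). Her interim utility and her term in \eqref{eq:surplus} are therefore those of the \(1/\beta\)-dilution by \(\ell\). In both mechanisms, \(\E c=c(\ell)\). For an agent of rank zero, \(U_i\) is constant in both, and a lump-sum payment removes any difference.
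\end{proof}

For the converse, I give each multidimensional agent a rarely used option to move the outcome. Under BIC, all of them can have nearly full control, because they seldom act together. Under DIC, each must move the outcome in a direction of her own. Their effects must then add up, and the sum must remain feasible when all act at once.

\begin{proposition}\label{prop:upper}
Statements (ii) and (iii) of Theorem~\ref{thm:dilution} hold.
\end{proposition}
\begin{proof}
There is nothing to prove unless \(\beta\geq2\). Number the agents of rank at least two \(1,\dots,k\), so that \(k\geq1\). If there are agents of rank one, call one of them agent \(0\). Fix \(\varepsilon\in(0,1/(2k))\), and let \(\delta>0\) be small. The constants in the \(O(\delta)\) terms below depend only on \(k\).

\textit{Indices.} For \(i=1,\dots,k\), I choose indices \(\theta_i=(\xi_i,\eta_i)\) such that two types have \(\xi_i=0\) and different values of \(\eta_i\). I also require
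\[
\Pr(S_i^0)\geq1-\delta\qquad\text{and}\qquad\Pr(S_i^1)>0,
\]
where \(S_i^0\) and \(S_i^1\) are the sets of types surrounded in \(\Theta_i\cap\{\xi_i\leq0\}\) and \(\Theta_i\cap\{\xi_i\geq0\}\). In case (ii), Lemma~\ref{lem:cut} provides such indices. In case (iii), take \((\xi_i,\eta_i)=(j-2,j')\) at type \((j,j')\). Then \((1,1)\in S_i^0\) and \((3,1)\in S_i^1\), and any prior with mass \(1-\delta\) on \((1,1)\) will do.

If agent \(0\) exists, choose a nonconstant index \(\zeta\) of hers with median zero. Let \(s_0=1\) if \(\zeta>0\) and \(s_0=-1\) otherwise. The two values are equally likely. If she does not exist, let \(s_0=0\).

\textit{A BIC mechanism.} Identify three alternatives with \((1,0)\), \((0,1)\), and \((0,-1)\), and lotteries with points of the triangle \(\{z:z_1\geq0,\ z_1+|z_2|\leq1\}\). Call agent \(i\in\{1,\dots,k\}\) \textit{active} if she reports \(\xi_i>0\). Select \(z=(0,s_0)\) if nobody is active, and \(z=(1-i\varepsilon,i\varepsilon)\) if \(i\) is the lowest-numbered active agent. Then
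\[
D_i\coloneqq\E[z\mid i\text{ active}]-\E[z\mid i\text{ inactive}]=(1-i\varepsilon,i\varepsilon)+O(\delta).
\]
For small \(\delta\), each \(D_{i1}\) is positive, and the slopes \(\tau_i\coloneqq D_{i2}/D_{i1}\) are distinct and lie in \((0,2k\varepsilon)\). As in \S\ref{sec:given-prior}, I may assign the valuations
\[
v_i=\xi_iz_1+\eta_i(z_2-\tau_iz_1)\quad(i=1,\dots,k),\qquad v_0=\zeta z_2,
\]
and zero to everyone else. There are no payments. Agent \(i\)'s expected gain from being active is \(\xi_iD_{i1}\). Agent \(0\)'s expected gain from reporting \(s_0=1\) rather than \(-1\) is \(2\zeta\rho\), where \(\rho=1-O(\delta)\) is the probability that nobody is active. The mechanism is BIC.

In any \(\alpha\)-dilution, \(U_i\) is affine on each side of \(\xi_i=0\), and its two gradients differ by \((\alpha D_{i1},0)\). Likewise, the two slopes of \(U_0\) differ by \(2\alpha\rho\).

\textit{Additivity under DIC.} Suppose that a DIC mechanism with rule \(z'\) has these interim utilities. For \(s\in\{0,1\}^k\), let \(Z(s_0,s)\) be the mean of \(z'\) conditional on \(s_0\) and on \(t_i\in S_i^{s_i}\) for all \(i=1,\dots,k\). This point lies in the triangle.

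Apply \eqref{eq:pin} to agent \(i\)'s two types with \(\xi_i=0\). On the event \(t_i\in S_i^0\cup S_i^1\), it shows that \(z_2'-\tau_iz_1'\) is almost surely a function of \(t_{-i}\). By independence, changing \(s_i\) moves \(Z\) by a multiple of \((1,\tau_i)\). A mixed second difference of \(Z\) in \(s_i\) and \(s_j\) is thus a multiple of both \((1,\tau_i)\) and \((1,\tau_j)\), and so it is zero. Hence
\[
Z(s_0,s)=Z(s_0,0)+\sum_{i=1}^ks_i\,g_i(s_0)\,(1,\tau_i)
\]
for some numbers \(g_i(s_0)\), and \(|g_i(s_0)|\leq1\) because \(Z_1\in[0,1]\). Using \(Z_1+s_0Z_2\leq1\) at \(s=(1,\dots,1)\) and \(Z_1(s_0,0)\geq0\), I obtain
\begin{equation}\label{eq:budget}
\sum_{i=1}^kg_i(s_0)+s_0Z_2(s_0,0)\leq1+2k^2\varepsilon.
\end{equation}

\textit{Comparison with interim utilities.} By Lemma~\ref{lem:pin},
\[
\E[z_1'\mid t_i\in S_i^1]-\E[z_1'\mid t_i\in S_i^0]=\alpha D_{i1}.
\]
With probability at least \(1-k\delta\), every other \(j\in\{1,\dots,k\}\) has \(t_j\in S_j^0\). Therefore \(\E g_i(s_0)=\alpha(1-i\varepsilon)+O(\delta)\). If agent \(0\) exists, Lemmas~\ref{lem:pin} and~\ref{lem:cut} give \(\E[s_0z_2']=\alpha\rho\), and so \(\E[s_0Z_2(s_0,0)]=\alpha+O(\delta)\). Whether or not she exists, the expectation of \eqref{eq:budget} yields
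\[
\alpha\beta\leq1+3k^2\varepsilon+O(\delta).
\]
Since \(\alpha\beta>1\), this is false once \(\varepsilon\) and then \(\delta\) are small enough. These choices depend on neither the diluting lottery nor the DIC mechanism.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:environment}]
Proposition~\ref{prop:sufficiency} shows, without diffuseness, that (ii) implies (i) and (iii). Proposition~\ref{prop:necessity} shows that each of (i) and (iii) implies (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Suppose that \(\beta\leq1\). Either every agent has rank at most one, or one agent has rank at least two and all others have rank zero. In the first case, \(d_i\leq1\) for all \(i\) in every environment. In the second, \(H_\sigma\) depends only on that one agent's coordinates, so she is insulated. Proposition~\ref{prop:sufficiency} applies in both cases. If \(\beta\geq2\), one agent has rank at least two and another has rank at least one, and Proposition~\ref{prop:prior} gives the remaining claims.
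\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dilution}]
Combine Propositions~\ref{prop:lower} and~\ref{prop:upper}.
\end{proof}

\section{Relation to the literature}

\citet{manelli2010} prove BIC-DIC equivalence for single-object auctions. \citet{gershkov2013}, building on \citet{gutmann1991}, prove it for social choice with scalar types and linear utilities, and \citet{kushnir2019} extend it to a class of nonlinear utilities. My sufficiency proof rests on the result of Gershkov et al., to which it adds the insulated agents.

The closest paper is \citet{whitmeyer2026}. From it I take the notion of incentive rank, the term ``robustifiable,'' the averaging over types that share an index, and the embedding of valuations through perturbed lotteries. He also uses priors that concentrate on a few types, as I do in Lemma~\ref{lem:parallel}. His theorem concerns a common finite domain, and his counterexample uses a specially chosen prior and a shortfall in surplus. Theorem~\ref{thm:prior} needs none of these. Theorem~\ref{thm:environment} fixes the environment as well, at the price of diffuseness, and Theorem~\ref{thm:dilution} quantifies the failure. I do not characterize robustifiability for a single environment with a single finite set of types. Example~\ref{ex:finite} shows that the answer there is different.

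Failures of equivalence are known in particular multidimensional settings. \citet{gershkov2013} give examples. \citet{manelli2019} study multi-object trade and use the affine pieces of interim utility from a finite menu to restrict any equivalent DIC mechanism; Lemma~\ref{lem:pin} is a version of that idea. For additive multi-item auctions, \citet{yao2017} finds gaps in optimal revenue with binary values, and \citet{yin2026} finds and quantifies them with uniform values. Those papers hold the auction setting fixed, whereas Theorem~\ref{thm:environment} is a necessary and sufficient condition for arbitrary finite sets of alternatives. The factor \(1/\beta\) concerns the exact reproduction of interim utilities and is not a bound on revenue.

Several other tools are borrowed. That maximizers of virtual surplus describe the boundary of the set of interim allocations is central to \citet{cai2012} and \citet{goeree2023}. Deriving rigidity from vectors that must be parallel along an indifference surface is in the spirit of \citet{jehiel2006}, who study \textit{ex post} implementation with interdependent values. The maximization over a cone in Lemma~\ref{lem:chord} is the device of \citet{bishop1963}. The mechanism in Proposition~\ref{prop:lower} is the familiar random dictatorship, applied to blocs. Theorem~\ref{thm:dilution} shows that, under priors that are diffuse on the domains, its guarantee cannot be improved.

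\end{document}
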